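# The exact rate exponent of quasi-Bayesian sequential deconvolution for Gaussian location-scale mixtures under Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Favaro and Fortini proposed Newton's recursion for sequential density deconvolution and left its $L^1$ rate of convergence open. We determine the exponent of this rate in a model they implement: Gaussian location-scale mixtures on a compact rectangle, Gaussian noise, a uniform initial guess, and learning rates $(\alpha+n)^{-\gamma}$ with $1/2<\gamma\le1$. If $t_n$ is the sum of the first $n$ learning rates, the expected error is at most $t_n^{-a/2+o(1)}$, uniformly over all mixing distributions. Here $a\in(0,1)$ is an explicit ratio of elliptic integrals. A matching lower bound holds, in probability and along the whole sequence, at almost every truth in a random family that can be placed arbitrarily close to any mixing density bounded away from zero and infinity. Both bounds hold in $L^1$, in Wasserstein distance, and in the supremum norm on bounded intervals. Consequently, the quasi-Bayesian credible bands have a sharp threshold at $\gamma^*=(1+a)/(2+a)$. Below it their frequentist coverage tends to one uniformly. Above it their coverage tends to zero at the truths just described.

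## 1 Introduction

### 1.1 Background and motivations

In density deconvolution one observes $Y_i=X_i+Z_i$, knows the law of the noise $Z_i$, and seeks the density of the signal $X_i$. Favaro and Fortini (2024) model this density as a mixture and update the mixing distribution by the recursion of Newton, Quintana and Zhang (1998). They construct credible bands, prove $L^1$-consistency, and show that the estimate agrees asymptotically with the one computed from the $X_i$. Under Laplace noise they also obtain a Wasserstein rate and a rate of merging with a Bayesian estimate. Their Section 7 leaves the $L^1$ rate open.

Their numerical work uses Gaussian location-scale mixtures on a rectangle, and their main real-data analysis uses Gaussian noise. We ask how fast the recursion converges in that setting, and what this implies for its credible bands.

### 1.2 Preview of our contributions

Let $t_n$ be the sum of the first $n$ learning rates. We prove that the error is at most $t_n^{-a/2+o(1)}$ for every true mixing distribution on the rectangle. The exponent $a$ depends on the noise variance and on both endpoints of the range of kernel variances.

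Our main result is the matching lower bound. It holds at fixed truths, along the whole sequence of sample sizes, for almost every small perturbation of any mixing density bounded away from zero and infinity. With the customary choice $\gamma=1$, the error at these truths is $(\log n)^{-a/2+o(1)}$. At the same truths, we deduce the exact exponent of agreement with the noise-free recursion and the failure of the credible bands above a sharp threshold in $\gamma$.

The lower bound cannot come from statistical indistinguishability, because $n$ observations separate the truths that we compare. It comes from a restriction on what the recursion can output. After a short initial segment of the data, the change in the log mixing density is, up to a small remainder, a solution of the heat equation of controlled size. By analytic continuation, two such outputs that share their initial segment cannot both be unusually accurate for two suitably chosen truths.

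### 1.3 Related work

Martin and Tokdar (2009) bound the error of the recursion for the *observed* density, for $\gamma>2/3$ and under a likelihood-ratio condition. Martin (2012) treats finite mixtures, Martin (2018) surveys the theory, and Flores (2026) gives a gradient-flow interpretation. Favaro and Fortini pass from the observed density to the signal through the inversion inequality of Rousseau and Scricciolo (2023), which concerns ordinary-smooth noise. Outside finite mixtures, we know of no published rate, upper or lower, for the recursive estimate of the signal density under Gaussian noise. For batch deconvolution of supersmooth densities, see Butucea and Tsybakov (2004).

Several of our tools have precedents.

- The logarithmic potential for this update is used by Orseau, Lattimore and Legg (2017). The comparison of the last iterate with earlier ones follows Shamir and Zhang (2013).
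- Hermite expansions of Gaussian mixtures appear in Kim (2014) and Jung and Gao (2026), and heat polynomials in Rosenbloom and Widder (1959).
- Polyanskiy and Wu (2019) compute statistical moduli of continuity by complex analysis.
- Bounding a Bregman divergence through a source representation is standard in regularization theory (Burger and Osher, 2004).
- Our notion of a typical truth is modelled on prevalence (Hunt, Sauer and Yorke, 1992).

### 1.4 Organization of the paper

Section 2 fixes the model and defines $a$. Section 3 states the results and Section 4 discusses their scope. The proofs are in the Appendix.

## 2 Sequential deconvolution under Gaussian noise

### 2.1 The learning process

Let $\phi_s$ be the $N(0,s)$ density. Fix $M>0$, $0<s_0<s_1$ and $\tau>0$. The noise has density $\phi_{\tau^2}$. For $\theta=(\mu,s)\in\Theta=[-M,M]\times[s_0,s_1]$, put
$$k(x\mid\theta)=\phi_s(x-\mu),\qquad \widetilde k(y\mid\theta)=\phi_{s+\tau^2}(y-\mu).$$
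For a finite signed measure $\nu$ on $\Theta$, let $f^{(X)}_\nu=\int k(\cdot\mid\theta)\,d\nu$ and $f^{(Y)}_\nu=\int\widetilde k(\cdot\mid\theta)\,d\nu$.

Let $U$ be the uniform distribution on $\Theta$. Starting from $\widetilde G_0=U$, the recursion is
$$\widetilde G_{n}(d\theta)=\Big\{1-\alpha_n+\alpha_n\frac{\widetilde k(Y_n\mid\theta)}{f^{(Y)}_{\widetilde G_{n-1}}(Y_n)}\Big\}\widetilde G_{n-1}(d\theta),\qquad \alpha_n=(\alpha+n)^{-\gamma},\tag{1}$$
where $\alpha>0$ and $\gamma\in(1/2,1]$. Set $\widetilde g_n=d\widetilde G_n/dU$ and $t_n=\sum_{i\le n}\alpha_i$. Then $t_n\asymp n^{1-\gamma}$ for $\gamma<1$, and $t_n\sim\log n$ for $\gamma=1$. Under $P_{G^*}$ the $Y_i$ are i.i.d. with density $f^{(Y)}_{G^*}$, where $G^*$ is a probability measure on $\Theta$. These assumptions hold throughout.

For $\nu$ of total mass zero we consider three losses:
$$d_1(\nu)=\int|f^{(X)}_\nu|,\qquad d_W(\nu)=\int\Big|\int_{-\infty}^xf^{(X)}_\nu\Big|\,dx,\qquad d_I(\nu)=\sup_{I}|f^{(X)}_\nu|.$$
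Here $I$ is a bounded interval of positive length. The letter $d$ stands for any of the three.

The existing theory does not apply directly to this model, for two reasons. First, $G$ is not identifiable: if $\chi$ is smooth and compactly supported in the interior of $\Theta$, then $\partial_s\chi+\frac12\partial^2_\mu\chi$ integrates to zero against $k$. Nguyen and Nguyen (2026) study such cancellations. Second, the likelihood-ratio condition F3 of Favaro and Fortini fails when $s_1+\tau^2>2(s_0+\tau^2)$. We need neither property.

### 2.2 The inversion exponent

Put $S=s_1+\tau^2$ and $D=s_1-s_0$, so that $D<s_1<S$. We use $r=s_1-s\in[0,D]$ as the second coordinate on $\Theta$. Consider the slit disc
$$\Omega=\{z\in\mathbb C:|z|<S\}\setminus[0,D].$$
Let $\zeta$ map $\Omega$ conformally onto an annulus $\{1<|\zeta|<R\}$, with the slit corresponding to the inner circle and $\zeta>0$ on $(D,S)$. Then $\omega=\log|\zeta|/\log R$ is the harmonic measure of the circle $|z|=S$. We define $a=\omega(s_1)\in(0,1)$.

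These objects are explicit. Let
$$p_0=\frac{\tau^2}{2s_1+\tau^2},\qquad p_1=\frac{s_0+\tau^2}{2s_1-s_0+\tau^2},\qquad F(p)=\int_0^p\frac{dx}{\sqrt{(p_1^2-x^2)(1-x^2)}}.$$
The map $p=(S-z)/(S+z)$ sends the lower half of $\Omega$ to the first quadrant, the slit to $[p_1,1]$, and $s_1$ to $p_0$. The Schwarz–Christoffel map $F$ sends this quadrant to a rectangle of width $F(p_1)$ and some height $h$. Hence $\zeta=\exp\{\pi(F(p_1)-F(p))/h\}$, extended by reflection in the real axis, and
$$a=1-\frac{F(p_0)}{F(p_1)}.\tag{2}$$

Substituting $x=p_1\sin v$ produces an increasing integrand, so
$$1-a\le\frac2\pi\arcsin\frac{p_0}{p_1}<\frac{p_0}{p_1}<\frac{\tau^2}{s_0+\tau^2}.$$
Thus $a$ exceeds the exponent $s_0/(s_0+\tau^2)$ suggested by truncating the Fourier transform.

## 3 Frequentist properties

### 3.1 Rate of convergence

We begin with the observed density. Write $H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$ and $H_n=H(f^{(Y)}_{\widetilde G_n},f^{(Y)}_{G^*})$.

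**Proposition 3.1.** *There is a constant $C$ such that, for all large $n$ and all $G^*$,*
$$\sum_{i=0}^n\alpha_{i+1}E_{G^*}H_i^2\le C\log t_n,\qquad E_{G^*}H_n^2\le t_n^{-1}e^{C\sqrt{\log t_n}}.$$
*The same holds for $\tau=0$.*

An inversion inequality transfers this bound to the signal density.

**Theorem 3.2.** *For each loss $d$ there is a constant $C$ such that, for all large $n$,*
$$\sup_{G^*}E_{G^*}\,d(\widetilde G_n-G^*)\le t_n^{-a/2}\exp\{C(\log t_n)^{2/3}\}.$$

Both results are proved in Appendix A.2.

To state the lower bound, write $e^{i\vartheta(r)}$ for the boundary value of $\zeta$ on the upper side of the slit. Let
$$h_j(\theta)=\sin(j\vartheta(r))\,\mathbf 1\{|\mu|\le1/j\}-\bar h_j,$$
where the constant $\bar h_j$ makes $\int h_j\,dU=0$. Let $g^\circ$ be any probability density with respect to $U$ that is bounded away from zero and infinity, and let $0<\lambda\le\inf g^\circ/8$. For $\xi\in[-1,1]^{\mathbb N}$ define
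$$G_\xi=\Big(g^\circ+\lambda\sum_{j\ge1}j^{-2}\xi_jh_j\Big)U.\tag{3}$$
Since $|h_j|\le2$, this is a probability measure whose density is within $4\lambda$ of $g^\circ$. "Almost every $\xi$" refers to independent uniform coordinates.

**Theorem 3.3.** *For every such $g^\circ$ and $\lambda$, and almost every $\xi$, the following holds for each loss $d$ and a suitable constant $C$:*
$$P_{G_\xi}\Big(d(\widetilde G_n-G_\xi)\ge t_n^{-a/2}\exp\{-C(\log t_n)^{9/10}\}\Big)\longrightarrow1 .$$
*Consequently $d(\widetilde G_n-G_\xi)=t_n^{-a/2+o_P(1)}$ under $P_{G_\xi}$.*

The proof is in Appendix A.3. Taking $g^\circ=1$ shows that the slow rate occurs even at truths arbitrarily close, in the supremum norm, to the initial guess.

### 3.2 Coverage of the credible bands

The band of Favaro and Fortini (2024, Section 3.3) on $I$ is
$$f^{(X)}_{\widetilde G_n}\pm\{(2\gamma-1)n^{2\gamma-1}\}^{-1/2}\max(\hat s_n,\epsilon),\tag{4}$$
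where $\epsilon>0$ is fixed. The statistic $\hat s_n$ is an entropy-integral bound. It is built from a standard deviation that is at most $\sup k$, and from a modulus of continuity with slope at most $\sup|\partial_xk|$. At any fixed nominal level it is therefore bounded by a constant. So the half-width of (4) lies between two positive constant multiples of $n^{1/2-\gamma}$, and this is the only property of the width that we use.

**Corollary 3.4.** *Let $\gamma^*=(1+a)/(2+a)$. Let $\pi_n(G^*)$ be the $P_{G^*}$-probability that the band (4) contains $f^{(X)}_{G^*}$ on all of $I$.*

1. *If $\gamma<\gamma^*$, then $\inf_{G^*}\pi_n(G^*)\to1$.*
2. *If $\gamma>\gamma^*$, then $\pi_n(G_\xi)\to0$ for almost every $\xi$.*

Note that $1/2<\gamma^*<2/3$. The synthetic experiments of Favaro and Fortini use $s_0=0.1$ and $s_1=5$. Their two noise levels give the following rounded values.

| $\tau$ | $a$ | $\gamma^*$ | error at $G_\xi$ when $\gamma=1$ |
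|---|---|---|---|
| 0.25 | 0.75 | 0.64 | $(\log n)^{-0.38}$ |
| 0.50 | 0.50 | 0.60 | $(\log n)^{-0.25}$ |

### 3.3 Agreement with the direct estimate, and merging

Let $G_n$ be obtained by running (1) on the $X_i$, with $k$ in place of $\widetilde k$ and the same initial guess and learning rate.

**Corollary 3.5.** *For almost every $\xi$, the following hold under $P_{G_\xi}$.*

1. *$d_1(\widetilde G_n-G_n)=t_n^{-a/2+o_P(1)}$.*
2. *Let $\widehat G_n$ be any estimated mixing distribution on $\Theta$ such that $H(f^{(Y)}_{\widehat G_n},f^{(Y)}_{G_\xi})=O_P(n^{-1/2+\eta})$ for every $\eta>0$. Then $d(\widehat G_n-G_\xi)=O_P(n^{-a/2+\eta})$ for every $\eta>0$, and $d(\widetilde G_n-\widehat G_n)=t_n^{-a/2+o_P(1)}$.*

Both corollaries are proved in Appendix A.4. Nearly parametric Hellinger rates, as assumed in part 2, are established for likelihood and Dirichlet mixture procedures by Ghosal and van der Vaart (2001). Relative to the guarantee for such procedures, the recursion replaces the sample size $n$ by $t_n$.

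## 4 Discussion

The exponent in Theorem 3.2 cannot be improved for any admissible $\gamma$. In particular, no such $\gamma$ gives a worst-case error of order $n^{-a/4}$. Worst-case accuracy and coverage both favour $\gamma$ close to $1/2$. Corollary 3.4 does not conflict with the credibility statement of Favaro and Fortini, which is made under the predictive law of the recursion and not under i.i.d. sampling.

The lower bound concerns a single pass through the data and the truths (3). It does not cover finitely supported truths, where convergence may be faster. For averages over permutations of the data, Theorem 3.2 remains true by convexity, but we do not prove a lower bound. We have not optimized the subpolynomial factors.

## Appendix A. Proofs

Constants $c,C>0$ may depend on the model, the learning rate, $I$, and any compact set under discussion. The integer $N$ is always large, and $x\lessapprox y$ means $x\le e^{CN^{2/3}}y$. We write $\|\nu\|$ for the total variation norm, and set
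$$\|\nu\|_X^2=\int\frac{(f^{(X)}_\nu)^2}{\phi_{s_1}},\qquad\|\nu\|_Y^2=\int\frac{(f^{(Y)}_\nu)^2}{\phi_S},\qquad\|\nu\|_N=\|\nu\|+R^N\|\nu\|_Y .$$
These are finite, because $k(x\mid\theta)\le e^{C(1+|x|)}\phi_{s_1}(x)$ and $\widetilde k(y\mid\theta)\le e^{C(1+|y|)}\phi_S(y)$.

We use the two-constants theorem (Ransford, 1995) in the following form. Suppose a holomorphic function is bounded by $B_1$ on a bounded domain, and by $B_0\le B_1$ on part of its boundary. Then it is bounded by $B_0^{w}B_1^{1-w}$ wherever that part has harmonic measure at least $w$.

### A.1 Preliminary results

#### A.1.1 The slit disc

The formula in Section 2.2 gives $\omega(z)\le C\operatorname{dist}(z,[0,D])^{1/2}$. By Schwarz reflection, $\zeta$ extends holomorphically, without zeros, across $|z|=S$. We also have
$$\omega(z)\ge a\quad\text{for }|z|=s_1.\tag{5}$$
Indeed, for $z\ne s_1$, let $\sigma$ be the reflection in a diameter that exchanges $z$ and $s_1$. Consider the half-disc containing $s_1$, with the slit removed. There $\omega\circ\sigma-\omega$ is harmonic. It vanishes on the diameter and the arc, and is nonnegative on the slit. So it is nonnegative at $s_1$.

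#### A.1.2 Two Cauchy transforms

For $\iota\in\{0,1\}$ and $z\notin[0,D]$, define
$$T^\iota_\nu(z)=\int_\Theta\sum_{l\ge0}\frac{(-2)^l\,l!\,\mu^{2l+\iota}}{(2l+\iota)!\,(z-r)^{l+1}}\,\nu(d\theta).$$
At distance $\rho$ from the slit, $|T^\iota_\nu|\le C\rho^{-1}e^{2M^2/\rho}\|\nu\|$. Therefore
$$|\zeta^NT^\iota_\nu|\lessapprox\|\nu\|\quad\text{at distance }N^{-2/3}\text{ from the slit}.\tag{6}$$

Call $u(\mu,z)$ *caloric* if it is holomorphic on $\mathbb C\times\{|z|<S\}$ and $\partial_\mu^2u=-2\partial_zu$. Put $u^\iota(z)=\partial_\mu^\iota u(0,z)$. Then $\partial_\mu^{2l+\iota}u(0,z)=(-2\partial_z)^lu^\iota(z)$. Taylor's formula in $\mu$ and Cauchy's formula in $z$ give
$$\int_\Theta u(\mu,r)\,d\nu=\sum_{\iota=0}^1\frac1{2\pi i}\oint T^\iota_\nu(z)\,u^\iota(z)\,dz\tag{7}$$
along any contour in $\Omega$ that winds once around the slit.

Write $T^\iota_\nu(z)=\sum_{j\ge0}c^\iota_jz^{-j-1}$ for $|z|>D$. Let $(V,f)$ be either $(s_1,f^{(X)}_\nu)$ or $(S,f^{(Y)}_\nu)$. Let $e_j(x)=\mathrm{He}_j(x/\sqrt V)/\sqrt{j!}$ be the orthonormal Hermite basis of $L^2(\phi_V)$, and set $\beta_j=\int e_jf$. By Parseval's identity, $\sum\beta_j^2$ equals $\|\nu\|_X^2$ or $\|\nu\|_Y^2$, respectively.

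The Hermite generating function gives $\beta_j=(j!V^j)^{-1/2}\int v_j\,d\nu$, where the caloric polynomials $v_j$ are defined by $e^{w\mu-w^2z/2}=\sum v_j(\mu,z)w^j/j!$. Applying (7) to $v_{2j+\iota}$ yields
$$\beta_{2j+\iota}^2=\frac{(2j+2\iota-1)!!}{(2j)!!}\,\frac{(c_j^\iota)^2}{V^{2j+\iota}}.\tag{8}$$
The first factor lies between $(2j+1)^{-1}$ and $2j+1$.

Finally, let $\hat f(w)=\int e^{iw\mu-(s_1-r)w^2/2}\,d\nu$ be the Fourier transform of $f^{(X)}_\nu$. Integrating the cosine and sine series term by term gives, for $\Re z>s_1$,
$$T^0_\nu(z)=\int_0^\infty we^{-(z-s_1)w^2/2}\,\Re\hat f(w)\,dw,\qquad T^1_\nu(z)=\int_0^\infty e^{-(z-s_1)w^2/2}\,\Im\hat f(w)\,dw.\tag{9}$$

#### A.1.3 An inversion inequality

Part (ii) of the next lemma is the inversion inequality. Part (iii) shows that a loss well below this bound forces both transforms to be small throughout $\Omega$.

**Lemma A.1.** *Let $K\subset\Omega$ be compact. Suppose $\nu(\Theta)=0$ and $\|\nu\|_N\le1$. Then:*

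*(i) $\sup_K|\zeta^NT^\iota_\nu|\lessapprox1$;*

*(ii) $d(\nu)\lessapprox R^{-aN}$ for each loss;*

*(iii) if $d(\nu)\le R^{-aN}e^{-N^{0.9}}$ for one of the losses, then $\sup_K|\zeta^NT^\iota_\nu|\le e^{-N^{0.74}}$.*

*Proof.* (i) On $|z|=S+1/N$, (8) and Cauchy–Schwarz give $|T^\iota_\nu|\le CN\|\nu\|_Y$, while $|\zeta|^N\le CR^N$. Combine this with (6) and the maximum principle.

(ii) Take $V=s_1$. By (i), (5), (8) and Cauchy's estimate on $|z|=s_1$, we have $|\beta_j|\lessapprox\sqrt{j+1}\,R^{-aN}$. Cauchy's estimate on a circle with radius in $(D,s_1)$ gives $|\beta_j|\le Cq^{2j}$ for some $q<1$. Hence, for a large constant $C_0$,
$$|\beta_j|\lessapprox R^{-aN}\quad(j\le C_0N),\qquad|\beta_j|\le CR^{-N}q^j\quad(j>C_0N).$$
So $\|\nu\|_X\lessapprox R^{-aN}$. This bounds $d_1(\nu)\le\|\nu\|_X$ and $d_W(\nu)\le\int|x||f^{(X)}_\nu|\le\sqrt{s_1}\|\nu\|_X$.

Since $\mathrm{He}_j(x)=\sum_l\binom jl\mathrm{He}_{j-l}(0)x^l$ and $|\mathrm{He}_l(0)|\le\sqrt{l!}$, we have $|e_j(x)|\le e^{|x|\sqrt{j/s_1}}$ for complex $x$. If $C_0$ is large enough, the entire function $P=f^{(X)}_\nu/\phi_{s_1}=\sum\beta_je_j$ therefore satisfies
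$$|P(x)|\lessapprox R^{-aN}e^{C\sqrt N|x|}\qquad(x\in\mathbb C,\ |x|\le\sqrt N).\tag{10}$$
This bounds $d_I(\nu)$.

(iii) Suppose first that the small loss is $d_I$, where we may take $I$ closed. Let $\rho=N^{3/8}$. The Green function of $\mathbb C\setminus I$ with pole at infinity is $\log|x|+\text{const}+o(1)$. By comparison with it, the harmonic measure of $I$ in $\{|x|<2\rho\}\setminus I$ is at least $c/\log N$ on $|x|\le\rho$. By (10) and the two-constants theorem,
$$|P|\le R^{-aN}\exp\{CN^{7/8}-cN^{0.9}/\log N\}\quad\text{on }[-\rho,\rho].$$
Cauchy–Schwarz gives $\int_{|x|>\rho}|f^{(X)}_\nu|\le C\|\nu\|_Xe^{-\rho^2/(4s_1)}$. Hence $d_1(\nu)\le R^{-aN}e^{-cN^{3/4}}$.

Now $|\hat f(w)|\le\min\{d_1(\nu),|w|d_W(\nu)\}$. So whichever loss is small,
$$|\hat f(w)|\le(1+|w|)R^{-aN}e^{-cN^{3/4}}.$$
On the disc with centre $s_1+2/N$ and radius $1/N$ we have $|\zeta|^N\le CR^{aN}$. There (9) gives $|\zeta^NT^\iota_\nu|\le e^{-cN^{3/4}}$.

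By (i) and Hadamard's three-circles theorem, $|\zeta^NT^\iota_\nu|\le\exp(-cN^{3/4}/\log N)$ on a fixed small disc around $s_1$. Choose a fixed, relatively compact subring of $\Omega$ containing this disc and $K$. On the subring with the disc removed, (i) and the two-constants theorem extend the bound to $K$, with a smaller $c$. ∎

#### A.1.4 The perturbations

**Lemma A.2.** *Let $\nu_N=h_NU$. Then $\|\nu_N\|_Y\le C\sqrt N R^{-N}$ and $T^1_{\nu_N}=0$. Moreover, $N\zeta^NT^0_{\nu_N}\to\pi/(MD)$ locally uniformly in $\Omega$.*

*Proof.* Symmetry in $\mu$ gives $T^1_{\nu_N}=0$. The jump of $\zeta^{-N}$ across the slit is $-2i\sin(N\vartheta)$, and $|\zeta|^{-N}=R^{-N}$ on the circle. Cauchy's formula in $\Omega$ therefore gives
$$\Phi(z):=\int_0^D\frac{\sin(N\vartheta(r))}{z-r}\,dr=\pi\zeta(z)^{-N}+O\Big(\frac{R^{-N}}{S-|z|}\Big).$$
For $\nu'=(h_N+\bar h_N)U$, integration in $\mu$ gives
$$MDN\,T^0_{\nu'}=\sum_{l\ge0}\frac{2^l\,\Phi^{(l)}}{(2l+1)!\,N^{2l}}.$$
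Let $z$ stay a fixed distance from the slit, with $|z|\le S-2/N$. Cauchy's estimate on a disc of radius $1/N$ gives $|\Phi^{(l)}(z)|\le C\,l!\,N^l(|\zeta(z)|^{-N}+NR^{-N})$. Thus
$$MDN\,T^0_{\nu'}(z)=\pi\zeta(z)^{-N}\{1+O(1/N)\}+O(NR^{-N}).$$

Taking $|z|=S-2/N$ shows that the Laurent coefficients of $T^0_{\nu'}$ satisfy $|c^0_j|\le CR^{-N}(S-2/N)^j$. Hence $\bar h_N=c^0_0=O(R^{-N})$, and (8) gives $\|\nu'\|_Y\le C\sqrt NR^{-N}$. Subtracting $\bar h_NU$ preserves both the norm bound and the limit. ∎

### A.2 Proofs of the upper bounds

Write $f^*=f^{(Y)}_{G^*}$ and $f_i=f^{(Y)}_{\widetilde G_i}$. Let $\mathcal G_i=\sigma(Y_1,\dots,Y_i)$, and let $E^*$ denote integration against $f^*$. Since $\alpha_1<1$,
$$|\log(1+\alpha_ix)-\alpha_ix|\le C\alpha_i^2x^2\qquad(x\ge-1).\tag{11}$$

#### A.2.1 Proof of Proposition 3.1

For $\eta\in(0,1]$, set
$$\delta=e^{-1-1/\eta},\qquad\varphi(x)=x-1-\log(x\vee\delta),\qquad\mathcal L(G)=E^*\varphi(f^{(Y)}_G/f^*).$$
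Then $(\sqrt x-1)^2\le\varphi(x)\le|x-1|/\delta$ for $x\ge0$, and $\varphi\ge1/\eta$ on $[0,\delta]$.

*A one-step inequality.* Let $G'$ be a $\mathcal G_i$-measurable probability measure on $\Theta$. Put $f'=f^{(Y)}_{G'}$, $x=f_i/f^*$, $x'=f'/f^*$ and
$$L=\frac{\widetilde k}{\max\{f_i,\frac12\sqrt{\delta f^*f'}\}}\le\frac{\widetilde k}{f_i}.$$
Since $\int\widetilde k^2dG'\le f'\sup_\theta\widetilde k$ and $\sup_\theta\widetilde k$ is integrable, $E^*\int L^2dG'\le C/\delta$. Moreover,
$$\int L\,dG'-1=\min\Big\{\frac{x'}x,2\sqrt{\frac{x'}\delta}\Big\}-1\ge\log(x'\vee\delta)-\log(x\vee\delta)-\eta\varphi(x').$$
Indeed, for $x'\le\delta$ the right side is at most $-1$. For $x'>\delta$, use $v-1\ge\log v$ on the first entry of the minimum and $2v-1\ge2\log v$ on the second. Since $E^*x=E^*x'=1$, (11) gives
$$E\Big[\int\log\frac{\widetilde g_{i+1}}{\widetilde g_i}\,dG'\,\Big|\,\mathcal G_i\Big]\ge\alpha_{i+1}\{\mathcal L(\widetilde G_i)-(1+\eta)\mathcal L(G')\}-\frac{C\alpha_{i+1}^2}\delta.\tag{12}$$

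*Summation.* Put $w_i=E\mathcal L(\widetilde G_i)$ and $\Delta_m=\sum_{i=m}^n\alpha_{i+1}$. The weighted average $\Delta_m^{-1}\sum_{i=m}^n\alpha_{i+1}^2$ decreases with $m$, so it is at most $C/t_n$. Also $\int\log(\widetilde g_{n+1}/\widetilde g_m)\,dG'\le\mathrm{KL}(G'\|\widetilde G_m)$. For $\mathcal G_m$-measurable $G'$, summing (12) gives
$$\sum_{i=m}^n\alpha_{i+1}w_i\le\Delta_m\Big\{(1+\eta)E\mathcal L(G')+\frac C{\delta t_n}\Big\}+E\,\mathrm{KL}(G'\|\widetilde G_m).\tag{13}$$

Divide $\Theta$ into a $\lceil t_n\rceil\times\lceil t_n\rceil$ grid of equal cells. Let $G'$ spread the $G^*$-mass of each cell uniformly over that cell. Then $\mathrm{KL}(G'\|U)\le2\log\lceil t_n\rceil$ and $\mathcal L(G')\le\|f'-f^*\|_1/\delta\le C/(\delta t_n)$. With $m=0$, (13) becomes
$$\sum_{i=0}^n\alpha_{i+1}w_i\le C\delta^{-1}\log t_n.\tag{14}$$
Taking $\eta=1$ proves the first assertion.

*The last iterate.* Let $\underline w_m=\min_{m\le i\le n}w_i$. Given $m<n$, let $m'$ be the first index in $(m,n]$ with $\Delta_{m'}\le\Delta_m/2$, or $n$ if there is none. Since $\Delta_i\le3\Delta_{i+1}$ for $i<n$, we have $\Delta_{m'}\ge\Delta_m/6$.

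Let $j$ attain $\underline w_m$. If $j\ge m'$, then $\underline w_{m'}=\underline w_m$. Otherwise apply (13) from time $j$, with $G'=\widetilde G_j$:
$$\Delta_{m'}(\underline w_{m'}-\underline w_m)\le\sum_{i=j}^n\alpha_{i+1}(w_i-w_j)\le\Delta_m\Big(\eta\,\underline w_m+\frac C{\delta t_n}\Big).$$
In both cases $\underline w_{m'}\le(1+6\eta)\underline w_m+C/(\delta t_n)$.

Starting from $m=0$, after $O(\log t_n)$ such steps we reach an index with $m=n$ or $\Delta_m\le1/t_n$. By (14), this index satisfies
$$\underline w_m\le C\,t_n^{-1}\log t_n\;\exp(1/\eta+C\eta\log t_n).$$
For $m\le i\le n$ we have $H^2(f_i,f_n)\le\|f_i-f_n\|_1\le2/t_n$. Hence $EH_n^2\le2\underline w_m+4/t_n$. Take $\eta=(\log t_n)^{-1/2}$. No step used $\tau>0$. ∎

#### A.2.2 Proof of Theorem 3.2

Let $f=f^{(Y)}_G$, where $G$ is any probability measure on $\Theta$. For fixed $A>0$, splitting the integral at $|y|=(8SN\log R)^{1/2}$ gives
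$$\int(\sqrt f-\sqrt{f^*})^2e^{A(1+|y|)}dy\le e^{C_A\sqrt N}\{H^2(f,f^*)+R^{-2N}\}.\tag{15}$$
In particular,
$$\|G-G^*\|_N\le e^{C\sqrt N}\{1+R^NH(f,f^*)\}.\tag{16}$$
Define $N=N(n)$ by $R^{2N}\le t_n<R^{2N+2}$. Proposition 3.1 yields
$$E\|\widetilde G_n-G^*\|_N\le e^{C\sqrt N}.\tag{17}$$
By homogeneity, Lemma A.1(ii) says that $d(\nu)\lessapprox R^{-aN}\|\nu\|_N$. The theorem follows. ∎

### A.3 Proof of Theorem 3.3

For $\psi\in L^2(\phi_S)$, put $u_\psi(\mu,z)=\int\psi(y)\phi_{S-z}(y-\mu)\,dy$. On $\Theta$ this is $\int\psi(y)\widetilde k(y\mid\theta)\,dy$. For $|z|<S$,
$$\Re\frac1{S-z}-\frac1{2S}=\frac{S^2-|z|^2}{2S|S-z|^2}>0.$$
By Cauchy–Schwarz, $u_\psi$ is therefore caloric and bounded by $C\|\psi\|_{L^2(\phi_S)}$ on each compact set. The same calculation gives
$$|u^\iota_\psi|\le N^C\|\psi\|_{L^2(\phi_S)}\quad\text{on }|z|=S-1/N.\tag{18}$$

Let $m=\lfloor R^{N/2}\rfloor$, so that $m<n$ whenever $N(n)=N$. Given $N$, $G^*$ and $\widetilde g_m$, call a probability measure $G=gU$, with $g$ positive and continuous, *regular* if:

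- (R1) $\int|\log g|\,dU\le N$;
- (R2) $\sup_\Theta|\log(g/\widetilde g_m)-u_\psi|\le e^{-N^{3/4}}$ for some $\psi$ with $\|\psi\|_{L^2(\phi_S)}\le R^Ne^{N^{2/3}}$;
- (R3) $\|G-G^*\|_N\le e^{N^{2/3}}$.

Fix a loss $d$, and call $G$ *accurate* if $d(G-G^*)\le R^{-aN}e^{-N^{0.9}}$.

#### A.3.1 The output of the recursion is regular

**Lemma A.3.** *Suppose $g^*=dG^*/dU$ is bounded away from zero and infinity. Then, with $N=N(n)$, $P_{G^*}(\widetilde G_n\text{ is regular})\to1$.*

*Proof.* Condition (R3) follows from (17) and Markov's inequality.

Apply (12) with $G'=G^*$ and $\eta=1$. It shows that $\mathrm{KL}(G^*\|\widetilde G_i)+C\sum_{l>i}\alpha_l^2$ is a nonnegative supermartingale. So the events $\mathcal E_i=\{\mathrm{KL}(G^*\|\widetilde G_i)\le A\}$ hold simultaneously with probability at least $1-C/A$. In the rest of this proof, constants may depend on $A$ and $g^*$.

On $\mathcal E_n$ we have $\int|\log(\widetilde g_n/g^*)|\,dG^*\le A+2$, which gives (R1).

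On $\mathcal E_i$, data processing gives $\widetilde G_i(B)\ge\exp\{-(A+\log2)/G^*(B)\}$ for every set $B$ of positive $G^*$-measure. Take $B=\{r\le D/(1+|y|)\}$. Then $G^*(B)\ge c/(1+|y|)$, and $\widetilde k(y\mid\theta)\ge e^{-C(1+|y|)}\phi_S(y)$ on $B$. Consequently
$$f_i(y)\ge e^{-C(1+|y|)}\phi_S(y)\quad\text{on }\mathcal E_i.\tag{19}$$
Thus, on $\mathcal E_i$, the ratio $\widetilde k(y\mid\theta)/f_i(y)$ and its $\theta$-derivatives up to order two are bounded by $e^{C(1+|y|)}$.

Set $L_i=\widetilde k(Y_{i+1}\mid\cdot)/f_i(Y_{i+1})$ and $\psi_i=f^*/f_i-1$. On $\mathcal E_i$ we have $E[L_i-1\mid\mathcal G_i]=u_{\psi_i}$. On $\bigcap_i\mathcal E_i$, therefore, $\log(\widetilde g_n/\widetilde g_m)=u_\psi+\varrho_1+\varrho_2$, where
$$\psi=\sum_{i=m}^{n-1}\mathbf 1_{\mathcal E_i}\alpha_{i+1}\psi_i,\qquad\varrho_1=\sum_{i=m}^{n-1}\mathbf 1_{\mathcal E_i}\alpha_{i+1}(L_i-1-u_{\psi_i}),$$
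$$\varrho_2=\sum_{i=m}^{n-1}\mathbf 1_{\mathcal E_i}\big[\log\{1+\alpha_{i+1}(L_i-1)\}-\alpha_{i+1}(L_i-1)\big].$$

The terms of $\varrho_1$ are martingale differences in the Hilbert space $W^{2,2}(\Theta)$, which embeds in $C(\Theta)$. Their orthogonality, together with (11), gives
$$E\|\varrho_1\|_\infty^2+E\|\varrho_2\|_\infty\le C\sum_{i>m}\alpha_i^2\le Cm^{1-2\gamma}\le e^{-cN}.$$
By (19) and (15), $\|\psi_i\|^2_{L^2(\phi_S)}\le e^{C\sqrt N}(H_i^2+R^{-2N})$ on $\mathcal E_i$. Cauchy–Schwarz and Proposition 3.1 then give
$$E\|\psi\|^2_{L^2(\phi_S)}\le t_ne^{C\sqrt N}(C\log t_n+t_nR^{-2N})\le R^{2N}e^{C'\sqrt N}.$$
By Markov's inequality, (R2) fails with probability at most $P(\bigcup_i\mathcal E_i^c)+o(1)$. Let $n\to\infty$ and then $A\to\infty$. ∎

#### A.3.2 Two regular outputs cannot both be accurate

Put $J=\lceil N^{0.7}\rceil$ and $N'=N+J$. The next statement is deterministic.

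**Lemma A.4.** *Let $G_1^*-G_2^*=b\,\nu_{N'}$ with $|b|\le1$. For $l=1,2$, suppose that $G_l=g_lU$ is regular and accurate for $G_l^*$, with the same $\widetilde g_m$. Then $|b|\le e^{-N^{2/3}}$, once $N$ exceeds a threshold depending only on the model and the loss.*

*Proof.* Let $\nu=G_1-G_2$. For $0<x<1$, the level set $\Gamma_x=\{\omega=x\}$ is an analytic curve surrounding the slit. Apply Lemma A.1(iii) to $e^{-N^{2/3}}(G_l-G_l^*)$ for $l=1,2$. This gives
$$\zeta^NT^\iota_\nu=b\,\zeta^NT^\iota_{\nu_{N'}}+O(e^{-N^{0.73}})\quad\text{on }\Gamma_{1/2}\cup\Gamma_{1/8}.\tag{20}$$
By Lemma A.2, $T^1_{\nu_{N'}}=0$ and $|\zeta^NT^0_{\nu_{N'}}|\asymp N^{-1}R^{-xJ}$ on $\Gamma_x$. In particular,
$$|\zeta^NT^\iota_\nu|\lessapprox R^{-J/2}\quad\text{on }\Gamma_{1/2}.\tag{21}$$

By (R2), $\log(g_1/g_2)$ is within $2e^{-N^{3/4}}$ of some $u=u_\psi$ with $\|\psi\|_{L^2(\phi_S)}\lessapprox R^N$. The common term $\log\widetilde g_m$ has cancelled. By (R1), $\int|u|\,dU\le2N+2$.

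We next bound $u^\iota$ on the slit. On the polydisc $\{|\mu|\le2M,\ |z|\le s_1\}$ we have $|u|\lessapprox R^N$. Since $D<s_1$, the Taylor polynomial $Q$ of $u$ of degree $CN$ in each variable approximates $u$ to within $1$ in $C^1(\Theta)$, for $C$ large enough. For polynomials of degree $p$ on an interval, the Nikolskii and Markov inequalities state that $\|Q\|_\infty\le Cp^2\|Q\|_1$ and $\|Q'\|_\infty\le Cp^2\|Q\|_\infty$. Applying them in each variable gives $|u^\iota|\le CN^7$ on $[0,D]$.

Together with (18), the maximum principle now gives $|\zeta^{-N}u^\iota|\lessapprox1$ on $\Gamma_{1/2}$. By Pinsker's inequality, (7) along $\Gamma_{1/2}$, and (21),
$$\|\nu\|^2\le\mathrm{KL}(G_1\|G_2)+\mathrm{KL}(G_2\|G_1)=\int\log\frac{g_1}{g_2}\,d\nu\le\int u\,d\nu+4e^{-N^{3/4}}\lessapprox R^{-J/2}.$$

Thus $\|\nu\|\lessapprox R^{-J/4}$. Apply the maximum principle between the curve in (6) and $\Gamma_{1/2}$. It yields $|\zeta^NT^0_\nu|\lessapprox R^{-J/4}$ on $\Gamma_{1/8}$. Comparing with (20) on that curve,
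$$|b|\,R^{-J/8}\lessapprox R^{-J/4}.$$
Hence $|b|\lessapprox R^{-J/8}$. This proves the claim, because $J/N^{2/3}\to\infty$. ∎

#### A.3.3 Conclusion of the proof

Let $\mathcal B_N=\{n:N(n)=N\}$, a finite set. For $y\in\mathbb R^m$, put
$$q_N(\xi,y)=\max_{n\in\mathcal B_N}P_{G_\xi}\big(\widetilde G_n\text{ is regular and accurate for }G_\xi\,\big|\,Y_{1:m}=y\big).$$
The conditional law is that of an i.i.d. continuation of $y$. The function $q_N$ is measurable, since the functions $u_\psi$ allowed in (R2) form a compact subset of $C(\Theta)$.

Fix $y$, which determines $\widetilde g_m$, and fix all coordinates of $\xi$ except $\xi_{N'}$. By Lemma A.4, the set of values of $\xi_{N'}$ with $q_N(\xi,y)>0$ has diameter at most $\lambda^{-1}N'^2e^{-N^{2/3}}$.

Let $\xi^0$ be $\xi$ with its $N'$-th coordinate replaced by zero. By Lemma A.2, the laws of $Y_{1:m}$ under $G_\xi$ and $G_{\xi^0}$ differ in total variation by at most
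$$m\|f^{(Y)}_{\nu_{N'}}\|_1\le m\|\nu_{N'}\|_Y\le C\sqrt NR^{-N/2}.$$
The second law does not depend on $\xi_{N'}$. Changing to that law and integrating first over $\xi_{N'}$, we obtain
$$\int E_{G_\xi}\,q_N(\xi,Y_{1:m})\,d\xi\le C\sqrt NR^{-N/2}+\lambda^{-1}N'^2e^{-N^{2/3}},$$
where $d\xi$ is the product uniform law.

The right side is summable in $N$. So for almost every $\xi$, the probability that $\widetilde G_n$ is both regular and accurate tends to zero along the whole sequence. By Lemma A.3, the probability that it is accurate also tends to zero.

Since $R^{-aN}\ge t_n^{-a/2}$ and $N\le C\log t_n$, this is the stated bound. One null set serves for all losses, because every $I$ contains an interval with rational endpoints. The last assertion of the theorem follows from Theorem 3.2. ∎

### A.4 Proofs of the corollaries

*Corollary 3.4.* The band covers exactly when $d_I(\widetilde G_n-G^*)$ is at most its half-width, which is of order $n^{1/2-\gamma}$. For $\gamma<1$ we have $t_n^{-a/2}\asymp n^{-a(1-\gamma)/2}$, and
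$$a(1-\gamma)/2>\gamma-1/2\iff\gamma<\gamma^*.$$
Part 1 follows from Theorem 3.2 and Markov's inequality. Part 2, including the case $\gamma=1$, follows from Theorem 3.3. ∎

*Corollary 3.5.* Proposition 3.1 with $\tau=0$ gives $E\,d_1(G_n-G_\xi)\le t_n^{-1/2+o(1)}$. Since $a<1$, part 1 follows from Theorem 3.3 and the triangle inequality.

For part 2, choose $N$ with $R^{2N}\le n<R^{2N+2}$. Then (16) and Lemma A.1(ii) give the rate of $\widehat G_n$. Since $t_n=O(\sqrt n)$, Theorem 3.3 and the triangle inequality complete the proof. ∎
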